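# The Sharp Dimension Exponent of Proximal Langevin Monte Carlo Beyond Lipschitz Gradient Continuity

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how the cost of the Inexact Proximal Langevin Algorithm (IPLA) depends on the dimension $d$, for convex potentials that are strongly convex in the tails and grow with power $q+1\ge2$. Benko, Chlebicka, Endal and Miasojedow proved that an average of the iterates reaches Kullback–Leibler accuracy $\varepsilon$ from a warm start in $O(d^{(q+1)/2}\varepsilon^{-2})$ steps. Under the same assumptions, and with a stepsize that is halved at regular intervals, we replace the exponent $(q+1)/2$ by
$$\gamma(q)=\frac{q}{q+1}+\min\Big\{\frac{q}{q+1},\frac{q-1}{4}\Big\},$$
which is less than $2$ for every $q$. The bound holds for the last iterate from a cold start. The same schedule attains the order $\varepsilon^{-1/2}$ in the accuracy, up to logarithms. A matching lower bound shows that no deterministic choice of stepsizes improves $\gamma(q)$.

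## 1 Introduction

Sampling from a density $\mu^*\propto e^{-V}$ on $\mathbb R^d$ is a basic task in Bayesian statistics and computational physics. Langevin Monte Carlo (LMC) approaches it by discretizing
$$\mathrm dY_t=-\nabla V(Y_t)\,\mathrm dt+\sqrt2\,\mathrm dB_t.\tag{1}$$
The explicit Euler scheme is well understood when $\nabla V$ is Lipschitz. Durmus, Majewski and Miasojedow (2019) obtained a cost linear in $d$. For strongly convex $V$ with condition number $\kappa$, Pedrotti and Whalley (2026) showed that $\widetilde O(\kappa\sqrt{d/\varepsilon})$ steps give $W_2^2\le\varepsilon$.

When $\nabla V$ grows superlinearly, the explicit scheme is unstable. One remedy is taming (Brosse et al. 2019). Recent Kullback–Leibler (KL) bounds for tamed schemes are due to Lytras, Sabanis and Zhang (2025) and Lytras and Ntousis (2026). They also cover non-convex potentials. The former reach order almost two in the stepsize when the Hessian is locally Lipschitz.

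Another remedy is a proximal step (Bernton 2018). Benko, Chlebicka, Endal and Miasojedow (2024), cited below as BCEM, allowed this step to be inexact and proved the bound quoted in the abstract.

In all bounds known to us for these schemes, the power of $d$ tends to infinity with $q$. The target can live at distance $\sqrt d$ from the minimizer, where the assumptions permit curvature $d^{(q-1)/2}$. Even a formal substitution of this number for $\kappa$ in the bound of Pedrotti and Whalley gives $d^{q/2}$. We show that for IPLA the exponent in fact stays bounded, and we compute it.

## 2 Our Contribution

Put
$$G=d^{\frac q{q+1}},\qquad L=d^{\frac{q-1}2},\qquad S=G+\sqrt L .$$
Under the assumptions of BCEM, the last iterate of IPLA with halving stepsizes has KL error at most $\varepsilon$ after
$$\widetilde O\Big(\min\big\{G^2\varepsilon^{-2},\ S\sqrt{L/\varepsilon}\big\}\Big)\tag{2}$$
steps (Theorem 5.3 and Corollary 5.4). Conversely, there are admissible potentials on which every deterministic schedule of small stepsizes needs
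$$\Omega\Big(\min\big\{G^2,\ G\sqrt{L/\varepsilon}\big\}\Big)\tag{3}$$
steps (Theorem 5.5). For fixed $\varepsilon$, both bounds are of order $d^{\gamma(q)}$. They also match jointly in $d$ and $\varepsilon$ whenever $L/G^2\le\varepsilon\le1$.

| Growth $q+1$ of $V$ | 2 | 4 | 6 | 8 | $\to\infty$ |
|---|---|---|---|---|---|
| Exponent of $d$ in BCEM (warm start) | 1 | 2 | 3 | 4 | $\to\infty$ |
| Sharp exponent $\gamma(q)$ (cold start) | 1/2 | 5/4 | 5/3 | 7/4 | $\to2$ |

For quartic potentials, for example, $d^2\varepsilon^{-2}$ becomes $d^{5/4}\varepsilon^{-1/2}$. Also, $\gamma(q)<q/2$ for all $q>1$. The schedule is our only change to the algorithm, and some such change is needed (Proposition 5.6).

As in BCEM, cost means the number of proximal steps, and our optimality claims concern IPLA. Other types of samplers depend polylogarithmically on $\varepsilon$ and can be preferable at very high accuracy or for small $q$. See Chen, Chewi, Lu and Zhang (2026) for globally smooth potentials, and Kook and Vempala (2026) for a $d^{5/2}$ bound for log-concave sampling from function values.

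Several tools come from earlier work.

- Bounding a drift through an inscribed ball follows Bubeck, Eldan and Lehec (2018) and Lehec (2023).
- Lemma A.2 adapts to potentials an estimate for convex bodies of Kook, Vempala and Zhang (2024).
- The forward–backward martingale decomposition is that of Lyons and Zheng (1988).
- Splitting local errors into telescoping and martingale parts is the method of Pedrotti and Whalley (2026). We need a version for high moments without global smoothness.
- Converting distances to divergences by steering is the shifting technique of Altschuler and Talwar (2023) and Altschuler and Chewi (2024).

## 3 Description of our setting

We keep the assumptions of BCEM, writing $q$ for their $q_V$.

**(V)** The potential $V\in C^1(\mathbb R^d)$ has its minimum at $0$. There are $q\ge1$, $\lambda_V,C_V>0$ and $R_V\ge0$ such that $D_V(y,x):=V(y)-V(x)-\nabla V(x)\cdot(y-x)$ satisfies, for all $x,y$,
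$$\tfrac{\lambda_V}2\mathbf 1_{\{|x|>R_V\}}|y-x|^2\le D_V(y,x)\le C_V\big(1+|x|^{q-1}+|y|^{q-1}\big)|y-x|^2 .$$

**($\varrho_0$)** The initial law satisfies $M_0:=\varrho_0(|\cdot|^{q+1})<\infty$.

We normalize $V(0)=0$ and set $\mathcal Z=\int e^{-V}$ and $r_d=d^{1/(q+1)}$, so that $G=d/r_d$. Constants $c,C,C_0,C_1$ are positive and depend only on $q,\lambda_V,C_V,R_V$. The notation $\widetilde O$ hides such constants and powers of $\log(2+d+M_0+1/\varepsilon)$.

We write $\|\cdot\|_r$ for the $L^r$ norm of a random vector or matrix, using the Euclidean or Frobenius norm. Functions on $\mathbb R^d$ are regarded as random variables under $\mu^*$. Besides KL and $W_2$, we use total variation and the Hellinger metric, $\mathsf H^2(\mu,\nu)=\int(\sqrt{\mathrm d\mu}-\sqrt{\mathrm d\nu})^2$. Recall that $\mathrm{TV}\le\mathsf H\le\sqrt{2\,\mathrm{TV}}$.

## 4 Inexact Proximal Langevin Algorithm

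Let $T_h(x)=\arg\min_y\{V(y)+|y-x|^2/(2h)\}$ be the proximal map.

> **Algorithm 1 (IPLA with halving stepsizes).** The parameters are $\tau\in(0,1]$, $\eta\in[0,1]$ and an integer $p\ge2$. Put $m=\lceil p^3/\tau\rceil$ and $J=4p$, and draw $X_0\sim\varrho_0$.
>
> In each epoch $j=0,\dots,J$, set $h=h_j:=2^{-j}\tau$ and perform $m$ steps
> $$X_{k+1}=T_h(X_k)+\Theta_k+\sqrt{2h}\,Z_{k+1},\qquad|\Theta_k|\le\eta h .$$

The error $\Theta_k$ may be random and may depend on the past. The vector $Z_{k+1}$ is standard Gaussian and independent of the past, including $\Theta_k$. The number of steps is $n=(J+1)m\le10p^4/\tau$, and $\varrho_n$ denotes the law of $X_n$.

The chain is *exact* if $\Theta_k=0$. We write $P_h$ for the kernel of one exact step. Throughout the analysis of Algorithm 1 we assume
$$p\ge C_0\log(2+d+M_0+1/\tau)\tag{4}$$
with $C_0$ sufficiently large, and $A\lesssim B$ means $A\le p^CB$.

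## 5 Theoretical results

We first bound moments under the target, then the error of one epoch, and then the KL error. Proofs not given here are in Appendix B.

The growth condition alone suggests that $|\nabla V|$ is of order $d^{q/2}$. Convexity gives a smaller bound.

**Proposition 5.1 (Moment bound).** *Under* **(V)**, *for all $r\ge2$,*
$$\|\nabla V\|_r\le Cr^CS,\qquad\|\nabla^2V\|_r\le Cr^C\sqrt L\,S .$$

The discretization error is measured by
$$\mathcal E(\tau):=\min\{G\sqrt\tau,\ LS^2\tau^2\}.$$
Its first entry does not involve $L$. This is why the dimension exponent stays bounded.

**Proposition 5.2 (Error of one epoch).** *Assume* **(V)**, *(4) and $\mathcal E(\tau)\le1$. Let $0<h\le\tau$ and $t=mh$. Let $Y$ be the stationary solution of (1), and define $X_0=Y_0$ and $X_{k+1}=T_h(X_k)+\sqrt2(B_{(k+1)h}-B_{kh})$. With probability at least $1-4e^{-p}$,*
$$|X_m-Y_t|^2\lesssim t\,\mathcal E(\tau).$$

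**Theorem 5.3 (KL error bound).** *There are $C_0,C_1$ such that, under* **(V)**, **($\varrho_0$)** *and (4), Algorithm 1 satisfies*
$$\mathrm{KL}(\varrho_n|\mu^*)\le p^{C_1}\big(\mathcal E(\tau)+\eta^2\big)$$
*whenever the right-hand side is at most $1$.*

**Corollary 5.4.** *For every $\varepsilon\in(0,1]$, the parameters can be chosen so that $\mathrm{KL}(\varrho_n|\mu^*)\le\varepsilon$ and $n$ is bounded by (2). If $R_V=0$, then also $W_2^2(\varrho_n,\mu^*)\le2\varepsilon/\lambda_V$.*

*Proof.* Take $p=\lceil C\log(2+d+M_0+1/\varepsilon)\rceil$ and $\varepsilon'=\varepsilon/(2p^{C_1})$. Choose
$$\eta\le\sqrt{\varepsilon'},\qquad\tau=\max\big\{(\varepsilon'/G)^2,\ \sqrt{\varepsilon'/L}\,/S\big\}.$$
Then $\mathcal E(\tau)\le\varepsilon'$. Since $\log(1/\tau)\le2\log(d/\varepsilon')$, condition (4) holds for large $C$. Apply Theorem 5.3 and $n\le10p^4/\tau$. The last claim is Talagrand's inequality $W_2^2\le(2/\lambda)\mathrm{KL}$ for $\lambda$-convex potentials (Otto and Villani 2000). ∎

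**Theorem 5.5 (Lower bound).** *For every $q\ge1$ and all sufficiently large $d$, there is a potential satisfying* **(V)** *with $\lambda_V=2/3$, $R_V=0$ and $C_V$ depending only on $q$, for which the following holds. Run the exact chain from $X_0=0$ with any deterministic stepsizes $\tau_0,\dots,\tau_{n-1}\in(0,1/60]$. If $\mathrm{KL}(\varrho_n|\mu^*)\le\varepsilon\le1$, then*
$$n\ge c\min\{G^2,\ G\sqrt{L/\varepsilon}\}.$$

Rescaling space replaces $1/60$ by any other fixed cap and changes only the constants.

The last result shows that the exponent of $\varepsilon$ cannot be improved. It also shows that at a constant stepsize, a bounded stationary bias forces $1/\tau\ge cd^{(q+1)/4}$.

**Proposition 5.6.**

*(i) Let $V=|x|^2/2$ and $\varrho_0=\mathcal N(e_1,\mathrm{Id})$. With any deterministic stepsizes, the exact chain needs $n\ge\frac14\sqrt{d/\varepsilon}$ steps to reach KL error $\varepsilon\le1/8$.*

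*(ii) Let $q\ge3$, $d\ge4$, and $V=\frac12|x|^2+\frac L2(|x|-\sqrt d/2)_+^2$. Then* **(V)** *holds with constants depending only on $q$. For $\tau\le1$, the invariant law $\varrho$ of $P_\tau$ satisfies $\mathrm{KL}(\varrho|\mu^*)\ge\frac1{16}d^{(q+1)/2}\tau^2-C$.*

## 6 Conclusion

At fixed accuracy, the worst-case cost of IPLA under **(V)** is $d^{\gamma(q)}$ up to logarithms. The exponent changes form at $q=2+\sqrt5$ and stays below $2$. We have not determined the sharp joint dependence on $d$ and $\varepsilon$ for $\varepsilon<L/G^2$, where a gap remains between (2) and (3).

## References

- Altschuler, J.; Chewi, S. 2024. Shifted composition III: local error framework for KL divergence. Preprint.
- Altschuler, J.; Talwar, K. 2023. Resolving the mixing time of the Langevin algorithm to its stationary distribution for log-concave sampling. *COLT*.
- Benko, M.; Chlebicka, I.; Endal, J.; Miasojedow, B. 2024. Langevin Monte Carlo beyond Lipschitz gradient continuity. arXiv:2412.09698.
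- Bernton, E. 2018. Langevin Monte Carlo and JKO splitting. *COLT*.
- Brosse, N.; Durmus, A.; Moulines, É.; Sabanis, S. 2019. The tamed unadjusted Langevin algorithm. *Stochastic Process. Appl.* 129.
- Bubeck, S.; Eldan, R.; Lehec, J. 2018. Sampling from a log-concave distribution with projected Langevin Monte Carlo. *Discrete Comput. Geom.* 59.
- Burkholder, D. 1988. Sharp inequalities for martingales and stochastic integrals. *Astérisque* 157–158.
- Chen, F.; Chewi, S.; Lu, J.; Zhang, M. 2026. High-accuracy simulation of Picard HMC, part I. arXiv:2609.38710.
- Davies, E. B. 1989. *Heat Kernels and Spectral Theory*. Cambridge.
- Durmus, A.; Majewski, S.; Miasojedow, B. 2019. Analysis of Langevin Monte Carlo via convex optimization. *JMLR* 20.
- Kook, Y.; Vempala, S. 2026. Thin-shell stability of Gaussian cooling. arXiv:2609.15884.
- Kook, Y.; Vempala, S.; Zhang, M. 2024. In-and-Out: algorithmic diffusion for sampling convex bodies. *NeurIPS*.
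- Lehec, J. 2023. The Langevin Monte Carlo algorithm in the non-smooth log-concave case. *Ann. Appl. Probab.* 33.
- Lyons, T.; Zheng, W. 1988. A crossing estimate for the canonical process on a Dirichlet space and a tightness result. *Astérisque* 157–158.
- Lytras, I.; Ntousis, A. 2026. Error estimates for tamed Euler and randomized Euler schemes for SDEs with locally Lipschitz drift. arXiv:2605.24937.
- Lytras, I.; Sabanis, S.; Zhang, Y. 2025. kTULA: a Langevin sampling algorithm with improved KL bounds under super-linear log-gradients. arXiv:2506.04878.
- Otto, F.; Villani, C. 2000. Generalization of an inequality by Talagrand and links with the logarithmic Sobolev inequality. *J. Funct. Anal.* 173.
- Pedrotti, F.; Whalley, P. 2026. Wasserstein mixing time of the unadjusted Langevin algorithm. arXiv:2608.02430.
- Stein, E. M. 1970. *Topics in Harmonic Analysis Related to the Littlewood–Paley Theory*. Princeton.

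# Appendix

## A Auxiliary results

We use three classical facts. Let $r\ge2$.

**(F1) Martingale inequalities** (Burkholder 1988, with Doob's inequality). For a Hilbert-space-valued martingale starting at $0$, the $L^r$ norms of its terminal value, its maximum and the square root of its quadratic variation agree up to factors $Cr$. The constant $C$ is absolute.

**(F2) Analyticity** (Stein 1970, Chapter III; Davies 1989, Theorem 1.4.2). A symmetric Markov semigroup $(Q_s)$ extends to a holomorphic family of contractions of $L^r$ on the sector $|\arg s|<\pi/r$. Cauchy's formula then gives $\|\partial_sQ_s\|_{r\to r}\le r/s$. The bound carries over to vector-valued functions, because $|x|^r$ is a constant multiple of $\mathbb E|Z\cdot x|^r$ for a standard Gaussian $Z$.

**(F3) Reversibility.** If $Y$ is the stationary solution of (1) on $[0,t]$, then $\hat Y_s=Y_{t-s}$ solves (1) for a Brownian motion $\hat B$ in its own filtration.

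Put $a_h(w)=w-T_h(w)=h\nabla V(T_hw)$.

**Lemma A.1.** *Under* **(V)** *the following hold.*

1. *$\nabla V$ is locally Lipschitz, and $0\preceq\nabla^2V(x)\preceq\Lambda(x)\mathrm{Id}$ a.e., where $\Lambda(x)=C(1+|x|)^{q-1}$.*
2. *$c|x|^2-C\le V(x)\le C(1+|x|)^{q+1}$, and $\|x\|_r\le C\sqrt{d+r}$ for $r\ge2$.*
3. *$V\le Cd$ on $B(0,r_d)$, and $r_d|\nabla V(x)|\le x\cdot\nabla V(x)+Cd$.*
4. *$T_h$ is nonexpansive, $T_h0=0$, and $|a_h|\le h|\nabla V|$. Moreover,*
$$|T_hx-T_hy|\le\max\{2R_V,\ |x-y|/(1+h\lambda_V/2)\}.$$

*Proof.* (1) For $|z|\le1$, assumption **(V)** gives $0\le V(x+z)+V(x-z)-2V(x)\le\Lambda(x)|z|^2$. This bounds the distributional Hessian.

(2) The lower bound on $D_V(0,x)$ gives $x\cdot\nabla V(x)\ge\frac{\lambda_V}2\mathbf 1_{\{|x|>R_V\}}|x|^2$. Integration along rays bounds $V$ from below. The upper bound follows from $V(x)=D_V(x,0)$. For the moments, integration by parts gives
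$$\mu^*(|x|^{r-2}\,x\cdot\nabla V)=(d+r-2)\,\mu^*(|x|^{r-2}).$$
Hence $\mu^*(|x|^r)\le C(d+r)\mu^*(|x|^{r-2})$, and Jensen's inequality concludes.

(3) The first claim follows from (2). For the second, use $\nabla V(x)\cdot y\le\nabla V(x)\cdot x+V(y)$ and maximize over $|y|\le r_d$.

(4) The first three properties follow from monotonicity of $\nabla V$. If $|T_hx-T_hy|>2R_V$, one of these two points lies outside $B(0,R_V)$. Then
$$(a_h(x)-a_h(y))\cdot(T_hx-T_hy)\ge\tfrac{h\lambda_V}2|T_hx-T_hy|^2,$$
which gives the last claim. ∎

The next lemma controls the proximal displacement without any reference to $L$.

**Lemma A.2.** *Let $h>0$, $0\le s\le h$ and $W\sim\mu^**\mathcal N(0,s\,\mathrm{Id})$. Then*
$$\mathbb E\,e^{|a_h(W)|^2/(4h)}\le2e^{ChG^2},\qquad\mu^*\Big(\det(\mathrm{Id}+h\nabla^2V)\,e^{-h|\nabla V|^2/4}\Big)\le2e^{ChG^2}.$$

*Proof.* Write $a=a_h(w)$. Suppose $|a|\le u$ and put $\theta=u/r_d$. Then
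$$\frac w{1+\theta}=\frac1{1+\theta}T_hw+\frac\theta{1+\theta}\cdot\frac a\theta,\qquad|a/\theta|\le r_d .$$
Convexity and Lemma A.1(3) give $V(w/(1+\theta))\le V(T_hw)+C\theta d$. Therefore
$$\int_{\{|a|\le u\}}e^{-V(T_hw)}\,\mathrm dw\le e^{C\theta d}(1+\theta)^d\mathcal Z\le e^{C'Gu}\mathcal Z .$$
Integrate this against $\frac u{2h}e^{-u^2/(4h)}\mathrm du$ and use $C'Gu\le u^2/(8h)+2C'^2hG^2$. The result is
$$\mathcal Z^{-1}\int e^{-V(T_hw)-|a|^2/(4h)}\,\mathrm dw\le2e^{ChG^2}.\tag{5}$$
The substitution $w=y+h\nabla V(y)$, a locally Lipschitz bijection, turns (5) into the second claim.

For the first claim, convexity gives $V(w+\xi)\ge V(T_hw)+a\cdot(a+\xi)/h$. Averaging over $\xi\sim\mathcal N(0,s\,\mathrm{Id})$ shows that the density of $W$ is at most $\mathcal Z^{-1}e^{-V(T_hw)-|a|^2/(2h)}$. Now apply (5). ∎

**Lemma A.3 (Change of drift).** *Fix deterministic stepsizes $\tau_k$, and let*
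$$X'_{k+1}=T_{\tau_k}(X'_k)+u_k+\sqrt{2\tau_k}Z_{k+1}.$$
*Here $X'_k,u_k,Z_k$ are adapted to a filtration $(\mathcal F_k)$, and $Z_{k+1}$ is standard Gaussian and independent of $\mathcal F_k$. Suppose the cost $\sum_k|u_k|^2/(2\tau_k)$ is a.s. at most a constant $a\le1$. Let $\nu'$ be the final law, and let $\nu$ be the final law of the exact chain with the same initial law. Then, for all Borel sets $A$,*
$$\mathsf H^2(\nu,\nu')\le a/4,\qquad\nu(A)\le2\nu'(A)^{1/2},\qquad\nu'(A)\le2\nu(A)^{1/2}.$$

*Proof.* Put $\theta_k=u_k/\sqrt{2\tau_k}$ and $D=\exp(-\sum\theta_k\cdot Z_{k+1}-\frac12\sum|\theta_k|^2)$. Under $D\cdot\mathbb P$, each $Z_{k+1}+\theta_k$ is standard Gaussian and independent of $\mathcal F_k$, so the final law is $\nu$.

The cost bound gives $\mathbb ED^{1/2}\ge e^{-a/8}$, $\mathbb ED^2\le e^a$ and $\mathbb ED^{-1}\le e^a$. The first inequality bounds $\mathsf H^2$ by data processing. The other two give the remaining claims by Cauchy–Schwarz. ∎

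**Lemma A.4 (Steering).** *Let $X$ be an exact chain with the same noise as $X'$. Put $D=|X_0-X'_0|$ and $t=\sum\tau_k$. There are adapted $u_k$, of cost at most $D^2/(2t)$, for which the two chains end at the same point.*

*Proof.* Let $u_k$ point from $T_{\tau_k}X'_k$ to $T_{\tau_k}X_k$, with length the smaller of $D\tau_k/t$ and the distance between these points. By nonexpansiveness, $|X_k-X'_k|\le D(1-\sum_{i<k}\tau_i/t)$. ∎

**Lemma A.5.** *Under* **(V)**, **($\varrho_0$)** *and (4), $\mathrm{TV}(\varrho_0P_\tau^m,\mu^*P_\tau^m)\le e^{-p}$.*

*Proof.* Let $\mathcal B=B(0,e^p)$ and $x,y\in\mathcal B$. By Lemma A.1(4), exact chains started at $x$ and $y$ with common noise are within $2R_V+1$ of each other after time $Cp$. Steer one onto the other during a further time of at least $(2R_V+1)^2$. Lemmas A.3 and A.4 give $\mathrm{TV}(\delta_xP_\tau^{m_1},\delta_yP_\tau^{m_1})\le\frac12$, for some $m_1\le Cp/\tau$ independent of $x,y$.

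Removing the common part of two laws $\alpha,\alpha'$, we deduce
$$\mathrm{TV}(\alpha P_\tau^{m_1},\alpha'P_\tau^{m_1})\le\tfrac12\mathrm{TV}(\alpha,\alpha')+\alpha(\mathcal B^c)+\alpha'(\mathcal B^c).$$
Each step increases the second moment by at most $2d\tau$. By (4), both chains have second moment at most $e^{p/2}$ up to step $m$, and so give $\mathcal B^c$ mass at most $e^{-3p/2}$. Since $2pm_1\le m$, we can iterate $2p$ times. This yields the bound $4^{-p}+4e^{-3p/2}\le e^{-p}$. ∎

## B Proofs of main results

### Proof of Proposition 5.1

Take $h=1/L$. Lemma A.1 gives $\|\Lambda\|_r\le Cr^CL$. Lemma A.2 with $s=0$ gives $\|a_h\|_r\le C(\sqrt{hr}+hG)$. Since $|T_hx|\le|x|$,
$$|\nabla V(x)|\le|\nabla V(T_hx)|+\Lambda(x)|a_h(x)|=(L+\Lambda(x))|a_h(x)|.$$
Hölder's inequality proves the first bound.

Let $U=\log\det(\mathrm{Id}+\nabla^2V/L)\ge0$. By Lemma A.2, the variable $U-|\nabla V|^2/(4L)-CG^2/L$ has exponential moment at most $2$. Hence $\|U\|_r\le Cr^CS^2/L$.

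Every eigenvalue $\lambda$ of $\nabla^2V$ satisfies $\lambda\le(L+\lambda)\log(1+\lambda/L)$. Therefore $|\nabla^2V|_F^2\le\Lambda(L+\Lambda)U$, and Hölder's inequality proves the second bound. ∎

### Proof of Proposition 5.2

Write $b=\nabla V$, $z_k=T_hX_k$ and $e_k=X_k-Y_{kh}$. We prove the bound for each entry of $\mathcal E(\tau)$, assuming that this entry is at most $1$. Note that $h\le\tau$ and $1/m\le\tau$.

**Step 1. A pathwise inequality.** Consider step $k$ and shift time so that it starts at $0$, with $B_0=0$. Put
$$g_k=b(z_k),\qquad K_s=\int_0^sb(Y_u)\,\mathrm du,\qquad K_k^*=\sup_{s\le h}|K_s|.$$
Then $-e_k=Y_0-z_k-hg_k$ and $-e_{k+1}=Y_0-z_k-K_h$. Expand the squares and use $(b(Y_s)-g_k)\cdot(Y_s-z_k)\ge0$ to get
$$|e_{k+1}|^2-|e_k|^2\le2\int_0^h(b(Y_s)-g_k)\cdot(Y_s-Y_0)\,\mathrm ds+|K_h|^2-h^2|g_k|^2 .$$

Reverse time on this step and put $\hat K_u=K_h-K_{h-u}=\int_0^ub(\hat Y_v)\,\mathrm dv$. Integration by parts and (F3) give
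$$\int_0^hb(Y_s)\cdot(Y_s-Y_0)\,\mathrm ds=-\int_0^h\hat K_u\cdot\mathrm d\hat Y_u=\tfrac12|K_h|^2-\sqrt2\int_0^h\hat K_u\cdot\mathrm d\hat B_u .$$
Since $Y_s-Y_0=\sqrt2B_s-K_s$, we also have
$$-2g_k\cdot\int_0^h(Y_s-Y_0)\,\mathrm ds\le2(K_k^*)^2+\tfrac12h^2|g_k|^2-2\sqrt2\int_0^h(h-s)g_k\cdot\mathrm dB_s .$$
Summing over $k$ gives
$$|e_m|^2\le4\sum(K_k^*)^2-\tfrac12h^2\sum|g_k|^2+M+\hat M .$$
Here $M$ and $\hat M$ are terminal values of continuous martingales, in the forward and reversed filtrations on $[0,t]$ respectively. Their brackets satisfy
$$\langle M\rangle=\tfrac83h^3\sum|g_k|^2,\qquad\langle\hat M\rangle\le32h\sum(K_k^*)^2 .$$
The exponential supermartingale with parameter $1/(4h)$ gives $\mathbb P(M>\langle M\rangle/(8h)+4hp)\le e^{-p}$, and likewise for $\hat M$. Thus, with probability at least $1-2e^{-p}$,
$$|e_m|^2\le8\sum(K_k^*)^2+8hp.\tag{6}$$

**Step 2. The bound $G\sqrt\tau$.** Assume $G\sqrt\tau\le1$. Within one step, put $W_s=Y_0+\sqrt2B_s$ and $\alpha_s=a_{2h}(W_s)$. Then $K_s=W_s-Y_s$, so $T_{2h}W_s-Y_s=K_s-\alpha_s$. Monotonicity of $b$ gives
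$$b(Y_s)\cdot(K_s-\alpha_s)\le\frac{\alpha_s}{2h}\cdot(K_s-\alpha_s)\le\frac{|K_s|^2}{8h}.$$
Hence $\frac{\mathrm d}{\mathrm ds}|K_s|^2\le2|\alpha_s||b(Y_s)|+|K_s|^2/(4h)$. Apply Gronwall's lemma on each step and sum:
$$\sum(K_k^*)^2\le3\int_0^t|\alpha_s|\,|b(Y_s)|\,\mathrm ds.\tag{7}$$

Lemma A.2 gives $\mathbb Ee^{|\alpha_s|^2/(8h)}\le C$, so $\mathbb P(|\alpha_s|>8\sqrt{hp})\le Ce^{-8p}$. By Hölder's inequality, the part of the integral in (7) where $|\alpha_s|>8\sqrt{hp}$ has mean at most $Ct\sqrt h\,Se^{-2p}$. By Markov's inequality and (4), this part is at most $t\sqrt h$ outside an event of probability $e^{-p}$.

It remains to bound $\int_0^t|b(Y_s)|\,\mathrm ds$. Adding Itô's formulas for $|Y|^2$ and $|\hat Y|^2$ gives
$$\int_0^t(Y_s\cdot b(Y_s)-d)\,\mathrm ds=\frac1{\sqrt2}\Big(\int_0^tY_s\cdot\mathrm dB_s+\int_0^t\hat Y_s\cdot\mathrm d\hat B_s\Big).$$
By (F1) and Lemma A.1(2), the right side has $L^p$ norm $\lesssim\sqrt{dt}$. Lemma A.1(3) and Markov's inequality give $\int_0^t|b(Y_s)|\,\mathrm ds\lesssim G(t+\sqrt t)$ outside an event of probability $e^{-p}$.

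Combining these bounds with (6) and (7), with probability at least $1-4e^{-p}$,
$$\frac{|e_m|^2}t\lesssim G\sqrt h+\frac G{\sqrt m}+\frac1m\le3G\sqrt\tau .$$

**Step 3. Decomposition of the local errors.** From now on assume $LS^2\tau^2\le1$. Below, $r$ denotes any fixed multiple of $p$. Put
$$\xi_k=\int_{kh}^{(k+1)h}(b(Y_s)-b(Y_{kh}))\,\mathrm ds,\qquad\Sigma=\sum_{k<m}\xi_k .$$
Subtracting the forward and backward Itô formulas gives, for $u\le s$,
$$b(Y_s)-b(Y_u)=\frac1{\sqrt2}\Big(\int_u^s\nabla^2V(Y_v)\,\mathrm dB_v-\int_{t-s}^{t-u}\nabla^2V(\hat Y_v)\,\mathrm d\hat B_v\Big).$$
To justify this under **(V)**, apply it first to mollifications of $b$, keeping $Y$ fixed. Their Jacobians converge a.e. to $\nabla^2V$ with polynomial domination, so the identity passes to the limit.

By stochastic Fubini, $\Sigma$ is a difference of two such integrals over $[0,t]$, with deterministic weights in $[0,h]$. Now (F1) and Proposition 5.1 give
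$$\|\Sigma\|_r^2\lesssim th^2LS^2 .$$

Let $\mathcal F_k=\sigma(Y_0,B_s:s\le kh)$, and let $Q$ be the semigroup of (1). Define
$$R_k=\mathbb E\Big[\sum_{i=k}^{m-1}\xi_i\,\Big|\,\mathcal F_k\Big]=\sum_{i=0}^{m-k-1}\int_0^h(Q_{ih+s}b-Q_{ih}b)(Y_{kh})\,\mathrm ds .$$
The term $i=0$ has norm at most $2h\|b\|_r$. By (F2), the term $i\ge1$ has norm at most $rh\|b\|_r/i$. Since $\log m\le p$, we obtain $\|R_k\|_r\lesssim hS$.

The variables $N_k=\xi_k+R_{k+1}-R_k$ are martingale differences with sum $\Sigma-\mathbb E[\Sigma|\mathcal F_0]$. By (F1),
$$\Big\|\sum|N_k|^2\Big\|_p\lesssim th^2LS^2.\tag{8}$$

**Step 4. The bound $LS^2\tau^2$.** Define
$$f_k=e_k+R_k,\quad\delta_k=b(z_k)-b(Y_{kh}),\quad v_k=R_k+hb(Y_{kh}),\quad w_k=Y_{kh}-v_k .$$
With $u_k=z_k-w_k$, the recursions for $X$ and $Y$ give
$$f_k=u_k+h\delta_k,\qquad f_{k+1}=u_k+N_k .$$
The three-point identity for $D_V$ reads
$$u_k\cdot\delta_k=D_V(w_k,z_k)+D_V(z_k,Y_{kh})-D_V(w_k,Y_{kh}).$$
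Writing $\beta_k=D_V(w_k,Y_{kh})$, we get $|u_k|^2\le|f_k|^2+2h\beta_k$. Since $\|v_k\|_r\lesssim hS\le1$, assumption **(V)** and Lemma A.1(2) give $\|\beta_k\|_p\lesssim Lh^2S^2$.

Put $F=\max_k|f_k|$ and $A^2=|R_0|^2+2h\sum\beta_k+\sum|N_k|^2$. Both have finite moments of all orders. Summation gives
$$F^2\le A^2+2\max_j\Big|\sum_{k<j}u_k\cdot N_k\Big|,\qquad|u_k|\le F+A .$$
As $u_k$ is $\mathcal F_k$-measurable, (F1) implies
$$\|F\|_{2p}^2\le\|A\|_{2p}^2+Cp\,(\|F\|_{2p}+\|A\|_{2p})\|A\|_{2p}.$$
Thus $\|F\|_{2p}\le Cp\|A\|_{2p}$. Using $f_m=e_m$ and (8),
$$\frac{\|e_m\|_{2p}^2}t\lesssim\frac{hS^2}m+h^2LS^2\le2LS^2\tau^2 .$$
Markov's inequality completes the proof. ∎

### Proof of Theorem 5.3

Let $T=m\tau\in[p^3,2p^3]$, and let $t_j=2^{-j}T$ be the duration of epoch $j$. Write the bound of Proposition 5.2 as $\beta t$, where $\beta=p^C\mathcal E(\tau)$. For large $C_1$, the hypothesis ensures $\mathcal E(\tau)\le1$, $J\beta\le1$ and $\eta^2T\le1$.

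**Step 1. Proximal errors and the initial law.** Let $\nu_1$ and $\nu_2$ be the final laws of the exact chain started from $\varrho_0$ and $\mu^*$ respectively. Lemma A.3 applies to the pair $(\nu_1,\varrho_n)$ with $u_k=\Theta_k$ and $a=\eta^2T$. Lemma A.5 gives $\mathrm{TV}(\nu_1,\nu_2)\le e^{-p}$.

**Step 2. Following the diffusion.** Let $Y$ be stationary, and drive all chains by its Brownian motion. Let $X^{(j)}$ be the exact chain during epoch $j$, restarted from the position of $Y$ at the beginning of that epoch.

Define $X'$ to equal $X^{(0)}$ during epoch $0$. At the beginning of epoch $j\ge1$, check whether $X'$ is within $\sqrt{\beta t_{j-1}}$ of $Y$. If it is, steer it onto $X^{(j)}$ by Lemma A.4. Otherwise use no control during this epoch.

Each epoch costs at most $\beta t_{j-1}/(2t_j)=\beta$. So Lemma A.3 applies to $\nu_2$ and the final law $\nu_3$ of $X'$, with $a=J\beta$. By Proposition 5.2 and induction on $j$, all checks succeed outside an event of probability $4Je^{-p}$. Therefore
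$$\mathrm{TV}(\nu_3,\mu^*P_{h_J}^m)\le4Je^{-p}.$$

The last epoch has duration $t_J=16^{-p}T\le1$. Compare it with the driftless Gaussian walk $(W_k)$ started from $\mu^*$. The chain rule for KL and Lemma A.1 give
$$\mathrm{KL}\big(\mu^**\mathcal N(0,2t_J\mathrm{Id})\,\big|\,\mu^*P_{h_J}^m\big)\le\sum_{k<m}\frac{\mathbb E|a_{h_J}(W_k)|^2}{4h_J}\le Ct_Jd^q .$$
A translation by $\xi$ moves $\mu^*$ by at most $\frac12|\xi|\,\mu^*(|\nabla V|)$ in total variation. Hence $\mathrm{TV}(\mu^**\mathcal N(0,2t_J\mathrm{Id}),\mu^*)\le C\sqrt{t_Jd}\,S$. By Pinsker's inequality and (4),
$$\mathrm{TV}(\nu_3,\mu^*)\le e^{-p/2}.$$

**Step 3. Passing to KL.** The triangle inequality along $\varrho_n,\nu_1,\nu_2,\nu_3,\mu^*$ gives
$$\mathsf H^2(\varrho_n,\mu^*)\le C(\eta^2T+J\beta+e^{-p/2}).\tag{9}$$
Let $f=\mathrm d\varrho_n/\mathrm d\mu^*$ and $A=\{f>e^p\}$, so that $\mu^*(A)\le e^{-p}$. The set inequalities of Lemma A.3, applied along the same sequence of laws, give
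$$\varrho_n(A)\le2\big(e^{-p}+2(e^{-p}+e^{-p/2})^{1/2}\big)^{1/2}\le Ce^{-p/8}.$$
For $0\le x\le e^p$ we have $x\log x-x+1\le Cp(\sqrt x-1)^2$. Therefore
$$\mathrm{KL}(\varrho_n|\mu^*)\le Cp\,\mathsf H^2(\varrho_n,\mu^*)+\mathbb E[\mathbf 1_A(X_n)\log f(X_n)].\tag{10}$$

The last Gaussian increment bounds the density of $\varrho_n$ by $(4\pi h_J)^{-d/2}$. Also $\log\mathcal Z\le Cd$ by Lemma A.1(2). Thus $\log f(x)\le C(dp+|x|^{q+1})$.

Write $\tau_k$ for the stepsize at step $k$. Induction using Lemma A.1(4) gives
$$|X_n|\le e^{-cT}|X_0|+\Xi,\qquad\Xi=R_V+\sum_{k<n}\big(\tau_k+\sqrt{2\tau_k}\,|Z_{k+1}|\big),$$
and $\|\Xi\|_{2q+2}\le Cn\sqrt d$. By Cauchy–Schwarz and (4), the last term of (10) is at most
$$C\big(dp+(n\sqrt d)^{q+1}\big)\varrho_n(A)^{1/2}+Ce^{-cT}M_0\le e^{-p/32}.$$
Finally, $e^{-p/32}\le\tau^2\le\mathcal E(\tau)$. Inserting (9) in (10) proves the theorem. ∎

### Proof of Theorem 5.5

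We couple one slow coordinate to $N$ stiff coordinates. Fluctuations of the stiff coordinates exert a force on the slow one, and proximal steps underestimate this force.

**Step 1. The potential.** Let $N_0\ge13$ be an absolute constant, fixed in Step 4, and assume $d\ge512N_0$. Put
$$\ell_1=\min\{L,G^2\},\quad\ell=60\ell_1,\quad N=N_0+\Big\lfloor\frac{G^2}{512\ell_1}\Big\rfloor,\quad\sigma^2=\frac{N-1}{2+8/(3\ell)} .$$
Since $G^2/\ell_1\le d$, we have
$$N\le d/256,\qquad4\le\sigma^2\le d/512,\qquad N+1\le4\sigma^2,\qquad cG^2\le\sigma^2\ell\le CG^2 .$$
Define convex nondecreasing functions $\omega$ on $[0,\infty)$ and $\psi,\Phi$ on $\mathbb R$ by $\psi(0)=\Phi(0)=0$ and
$$\omega(u)=\begin{cases}u^2/\sigma+\sigma/4,&u\le\sigma/2,\\u,&u\ge\sigma/2,\end{cases}\qquad\psi'(t)=\min\{t_+,2\sigma\},\qquad\Phi'(t)=\min\{(32t/d-1)_+,1\}.$$
For $w=(x,s,y)\in\mathbb R^{d-N-1}\times\mathbb R\times\mathbb R^N$, put
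$$u=\sqrt\ell\,|y|,\qquad v=\omega(u),\qquad F=\psi(v-s),\qquad\Gamma=\tfrac12|x|^2+F,$$
$$V(w)=\tfrac12|x|^2+\tfrac12s^2+\tfrac13|y|^2+\Phi(\Gamma).$$
This function is $\frac23$-convex and has a locally Lipschitz gradient. Since $F(0)=\sigma^2/32\le d/128$, its minimum is $V(0)=0$.

To verify **(V)**, it suffices to bound the operator norm of
$$\nabla^2(\Phi\circ\Gamma)=\Phi''\,\nabla\Gamma\otimes\nabla\Gamma+\Phi'\,\nabla^2\Gamma$$
by $C(1+|w|^{q-1})$ a.e. on $\{\Gamma>d/32\}$. On this set, either $|x|^2>d/32$ or $F>d/64$. Since $|\nabla F|\le2\sigma\sqrt{\ell+1}\le CG$, both cases imply $|w|\ge cr_d$. Consequently
$$G^2/d=r_d^{q-1}\le C|w|^{q-1}.$$

The first Hessian term is supported where $\Gamma\le d/16$, and there its norm is at most $C(1+G^2/d)$. For the second term, $0\preceq\nabla^2v\preceq(\ell/v)\mathrm{Id}$ gives
$$|\nabla^2\Gamma|_{\rm op}\le1+(\ell+1)\psi''(v-s)+2\sigma\ell/v .$$
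As $v\ge\sigma/4$, this is at most $CL$, which suffices when $|w|\ge\sqrt d/12$.

If $|w|<\sqrt d/12$, then $F>d/64$, so $v-s\ge d/(128\sigma)\ge4\sigma$ and $\psi''(v-s)=0$. Also $|s|\le d/(256\sigma)$, so $v\ge d/(256\sigma)$ and $2\sigma\ell/v\le CG^2/d$. This proves **(V)**.

In Steps 2 and 3, all constants are absolute and independent of $N_0$.

**Step 2. A second-moment deficit.** Put $\zeta=(s+2\sigma,y)$ and $f=\Phi'(\Gamma)\psi'(v-s)$, so that $0\le f\le(v-s)_+$. The gradient of $V$ in $(s,y)$ is $g=(s-f,\ \frac23y+f\nabla v)$. Direct calculation gives
$$\Delta:=\zeta\cdot g-\tfrac23|\zeta|^2+4\sigma^2=\tfrac13(s-\sigma)^2+\sigma^2+f\,(y\cdot\nabla v-s-2\sigma).\tag{11}$$
We claim that, for all $h\ge0$,
$$\Delta+\tfrac h2|g|^2\ge\tfrac15\sigma^2\min\{1,h\ell\}.\tag{12}$$

If $u\ge\sigma/2$, then $y\cdot\nabla v=v$, $f(v-s)\ge f^2$ and $|g|^2\ge\ell f^2$. The left side of (12) is then at least
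$$(f-\sigma)^2+\tfrac{h\ell}2f^2\ge\sigma^2\frac{h\ell}{2+h\ell}.$$

If $u<\sigma/2$, then $y\cdot\nabla v\ge0$ and $f\le(\sigma/2-s)_+$. For $s\notin[-2\sigma,\sigma/2]$ this gives $\Delta\ge\sigma^2$. For the remaining $s$,
$$\Delta\ge\tfrac43s^2+\tfrac56\sigma s+\tfrac13\sigma^2\ge\tfrac{13}{64}\sigma^2 .$$
This proves (12).

Evaluate $\zeta$ and $g$ at the output of a proximal step of size $h$. The value of $\zeta$ before the step was $\zeta+hg$. By (11) and (12),
$$(1+\tfrac43h)|\zeta|^2\le|\zeta+hg|^2+8\sigma^2h-\tfrac25\sigma^2h\min\{1,h\ell\}.$$
The Gaussian step then adds $2h(N+1)$ to $\mathbb E|\zeta|^2$. Put
$$M_*=6\sigma^2+\tfrac32(N+1)\le12\sigma^2,\qquad D_k=M_*-\mathbb E|\zeta(X_k)|^2 .$$
For $h\le1/60$ and $\ell\ge60$ we have $\frac83h(N+1)\le\frac15\sigma^2\min\{1,h\ell\}$. Therefore
$$(1+\tfrac43\tau_k)D_{k+1}\ge D_k+\tfrac15\sigma^2\tau_k\min\{1,\tau_k\ell\},\qquad D_0\ge\sigma^2 .$$
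With $\pi_k=\prod_{i=k}^{n-1}(1+\frac43\tau_i)^{-1}$, iteration gives
$$D_n\ge\pi_0\sigma^2+\tfrac15\sigma^2\sum_k\pi_k\tau_k\min\{1,\tau_k\ell\},\qquad\pi_0+\tfrac43\sum_k\pi_k\tau_k=1 .$$
Steps with $\tau_k\le3/(8n)$ contribute at most $1/2$ to the last identity. Hence
$$D_n\ge c\,\sigma^2\min\{1,\ell/n\}.\tag{13}$$

**Step 3. The deficit of the target is bounded.** Integration by parts gives $\mu^*(\zeta\cdot g)=N+1$. By (11),
$$M_*-\mu^*(|\zeta|^2)=\tfrac32\mu^*(\Delta),$$
and this is nonnegative by (12) with $h=0$. We show that it is at most $C$.

Define $V_0$ by replacing $\Phi(t)$ with its tangent $t-3d/64$, and let $\mu_0\propto e^{-V_0}$. Then $V\ge V_0$, with equality on $E=\{|x|^2\ge d/8\}$. Under $\mu_0$, the vector $x$ has law $\mathcal N(0,\frac12\mathrm{Id})$, so $\mu_0(E^c)\le e^{-cd}$. For large $d$ it follows that $\mu^*\le2\mu_0$.

Under $\mu_0$, the pair $(s,u)$ has the convex potential
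$$W(s,u)=\tfrac12s^2+\frac{u^2}{3\ell}+\psi(\omega(u)-s)-(N-1)\log u .$$
Let $R=|(s,u)-(\sigma,2\sigma)|$. On $\{R\le\sigma/2\}$, the third term equals $\frac12(u-s)^2$, and $c\,\mathrm{Id}\preceq\nabla^2W\preceq C\,\mathrm{Id}$. The definition of $\sigma$ gives $\nabla W(\sigma,2\sigma)=0$. Thus $W-\min W\le C$ for $R\le1$, and by convexity $W-\min W\ge cR$ for $R\ge1$. Hence $\mu_0(R^2)\le C$.

On $E\cap\{R\le\sigma/2\}$, formula (11) becomes
$$\Delta=\tfrac13(s-\sigma)^2+(u-s-\sigma)^2\le CR^2 .$$
Everywhere, $\Delta\le C(\sigma^2+R^2)$, because $f\le2\sigma$ and $0\le y\cdot\nabla v\le u$. Together these give $\Delta\le CR^2+C\sigma^2\mathbf 1_{E^c}$. Therefore $\mu^*(\Delta)\le C$.

**Step 4. Conclusion.** The function $|\zeta|$ is $1$-Lipschitz, and its second moments under $\varrho_n$ and $\mu^*$ are at most $M_*$. By Step 3 and Talagrand's inequality,
$$D_n-C\le\mu^*(|\zeta|^2)-\varrho_n(|\zeta|^2)\le2\sqrt{M_*}\,W_2(\varrho_n,\mu^*)\le C\sigma\sqrt\varepsilon .$$
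With (13), this gives $\sigma^2\min\{1,\ell/n\}\le C'(1+\sigma\sqrt\varepsilon)$ for an absolute constant $C'$. Fix $N_0$ so large that $\sigma^2>C'(1+\sigma)$. Then $n>\ell$, and
$$n\ge c\min\{\sigma^2\ell,\ \sigma\ell/\sqrt\varepsilon\}\ge c\min\{G^2,\ G\sqrt{\ell_1/\varepsilon}\}=c\min\{G^2,\ G\sqrt{L/\varepsilon}\}.\qquad∎$$

### Proof of Proposition 5.6

(i) Put $\pi_k=\prod_{i=k}^{n-1}(1+\tau_i)^{-1}$, so that $\sum_k\pi_k\tau_k=1-\pi_0$. The final law is $\mathcal N(\pi_0e_1,(1+v)\mathrm{Id})$, where
$$v=\sum_k\pi_k^2(3\tau_k^2+2\tau_k^3)\ge\frac3n(1-\pi_0)^2 .$$
Its KL error is $\frac12\pi_0^2+\frac d2(v-\log(1+v))$. If this is at most $\varepsilon\le1/8$, then $\pi_0\le\frac12$ and $v\ge3/(4n)$. The function $v-\log(1+v)$ is increasing, and it is at least $v^2/4$ on $[0,1]$. Hence $\varepsilon\ge9d/(128n^2)$.

(ii) Put $R=\sqrt d/2$ and $D=(|x|-R)_+$. The Hessian of $V$ lies between $\mathrm{Id}$ and $(1+2^{q-1}|x|^{q-1})\mathrm{Id}$, so **(V)** holds. Since $T_\tau$ is a strict contraction, $P_\tau$ has a unique invariant law $\varrho$, and it has a finite second moment.

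We have $|T_\tau x|\ge\min\{|x|,R\}/(1+\tau)$. Invariance therefore gives
$$2d\tau=\varrho(|x|^2-|T_\tau x|^2)\le\tfrac12d\tau+\varrho(\sqrt d\,D+D^2),$$
which implies $\varrho(D^2)\ge d\tau^2/4$.

The radial density of $\mu^*$ is proportional to $e^{\phi(r)-LD^2/2}$, where $\phi(r)=(d-1)\log r-r^2/2$. This function is concave, and $|\phi'|\le C\sqrt d$ on $[R-d^{-1/2},R]$. So that interval has unnormalized mass at least $ce^{\phi(R)}/\sqrt d$. Since $L\ge d$,
$$\mu^*(e^{LD^2/4})\le1+C\sqrt d\int_0^\infty e^{C\sqrt d\,t-dt^2/4}\,\mathrm dt\le C .$$
The variational inequality $\mathrm{KL}(\varrho|\mu^*)\ge\frac L4\varrho(D^2)-\log\mu^*(e^{LD^2/4})$ completes the proof. ∎
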